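# A Minimax-Optimal Learning Algorithm for Two-Player Zero-Sum Markov Games with an Arbitrary Opponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how quickly an agent can secure the value of an unknown two-player zero-sum Markov game against an arbitrary opponent. For average-reward games with $S$ states, $A$ actions for the learner, any number of actions for the opponent, and bias span at most $D$, the minimax regret over $T$ steps is
$$\min\{T,\ (D^2SA)^{1/3}T^{2/3},\ S\sqrt{DAT}\}$$
up to logarithmic factors. The upper bound is attained by a model-free algorithm that never sees the opponent's actions. The lower bound holds even if those actions are announced in advance. For discounted and episodic games, a polynomial-time variant has regret of order $\sqrt T$.

## 1. Introduction

In single-agent reinforcement learning, the cost of not knowing the model is well understood. For a Markov decision process (MDP) with bias span $D$, the optimal regret for large $T$ is $\sqrt{DSAT}$ up to logarithmic factors [16, 17]. Competition between two agents is described by the two-player zero-sum Markov game (TZMG) of L. S. Shapley [1]. For such games M. L. Littman [2] introduced minimax Q-learning, and M. L. Littman and C. Szepesvári [3] proved its convergence. In search of faster learning, R. B. Diddigi et al. [4] added over-relaxation, and Shreyas S R and A. Vijesh [5] added multi-step targets.

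These convergence theorems give no rate. They also require every joint action to be tried infinitely often, which needs the opponent's cooperation. The finite-sample theories for simulators [6, 7] and for self-play [8, 9] likewise prescribe the behaviour of both players. Yet the purpose of a minimax strategy is to secure the value against an opponent who does not cooperate. The natural measure of speed is then the regret, that is, the total amount by which the learner falls short of the value.

R. I. Brafman and M. Tennenholtz [10] showed that the value can be approached when the opponent's actions are observed. In that setting, C.-Y. Wei et al. [11] obtained regret $\sqrt T$ for irreducible games and $T^{2/3}$ under a weaker diameter condition. Q. Xie et al. [12] obtained $\sqrt K$ over $K$ episodes. These bounds grow with the number of actions of the opponent.

Y. Tian et al. [13] removed both this dependence and the need to observe the opponent. Their regret has leading term $H^2(SA)^{1/3}K^{2/3}$ for horizon $H$, which left open whether $\sqrt K$ is possible. J. Liu et al. [14] improved the bound for opponents that change little, with the same worst-case exponent. A. Appel and V. Kosoy [15] obtained $\sqrt K$ for episodic robust MDPs, without addressing computation. There the adversary responds to the learner's action, so the benchmark can be lower than the value of the simultaneous-move game.

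This paper settles the rate. Its contributions are the following.

- A model-free algorithm attains the rate in the abstract along a single trajectory, without observing the opponent and without any ergodicity or exploration assumption.
- A lower bound matches it in all of $S,A,D,T$. Thus $T^{2/3}$ is optimal until $T\approx S^4A/D$, and $\sqrt T$ afterwards. For large $T$, an opponent costs a factor $\sqrt S$ over an MDP.
- For discounted and episodic games, a polynomial-time variant has square-root regret. This answers the question left by [13], for a fixed initial state.

Several ideas are borrowed. Running a bandit learner at each state on top of a value vector comes from V-learning [8, 13]. Cutting a set of candidate value vectors by cones at a balanced point follows X. Chen et al. [18]. Cell volumes are prescribed by convex minimization as in [19], and rebalancing is amortized by graded thresholds as in [20]. The lower bound uses the bandit argument of [21] and a slowly switching reward as in [16].

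Section 2 fixes the notation, and Section 3 describes the algorithm. Section 4 proves the upper and lower bounds. Section 5 treats discounted and episodic games, and Section 6 concludes.

## 2. Preliminaries and Background

A TZMG has finite sets $\mathcal S,\mathcal A,\mathcal B$ of states and actions, transition probabilities $p(s'|s,a,b)$, and rewards $r(s,a,b)\in[0,1]$. We write $S=|\mathcal S|\ge2$ and $A=|\mathcal A|\ge2$.

At time $t$, in state $s_t$, the learner chooses $a_t$ and the opponent chooses $b_t$, independently given the past. The learner receives $r_t=r(s_t,a_t,b_t)$ and sees $s_{t+1}$. It does not see $b_t$ and does not know $\mathcal B$, $p$ or $r$. The opponent may know the game, the learner's algorithm and the whole past.

Let $val$ denote the value of a matrix game in which the learner maximizes. The Shapley operator
$$(Gh)(s)=val\Big[r(s,\cdot,\cdot)+\sum_{s'}p(s'|s,\cdot,\cdot)h(s')\Big]$$
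is monotone and continuous, and it commutes with adding constants. Put $\mathrm{sp}(h)=\max h-\min h$. For $D\ge1$, let $\mathcal G(S,A,D)$ be the class of games, with any finite $\mathcal B$, for which
$$g^*+h^*=Gh^* \tag{1}$$
has a solution with $g^*\in\mathbb R$ and $\mathrm{sp}(h^*)\le D$. Then $g^*\in[0,1]$, and the value of the $T$-step game is within $D$ of $Tg^*$. Define
$$\mathrm{Reg}(T)=Tg^*-\sum_{t=1}^Tr_t,\qquad \rho=\min\{T,\ (D^2SA)^{1/3}T^{2/3},\ S\sqrt{DAT}\}.$$

Fix maximin strategies $x^*(\cdot|s)$ in (1). Let $E_{s,b}$ denote expectation over $a\sim x^*(\cdot|s)$ and $s'\sim p(\cdot|s,a,b)$. Then
$$g^*+h^*(s)\le E_{s,b}[r+h^*(s')]\qquad\text{for all }s,b. \tag{2}$$

The following condition is needed only for the polynomial-time variant. A game is *$\tau$-recurrent* if there are a known state $s_0$ and a function $w:\mathcal S\to[0,\tau]$ with $w(s_0)=0$ and
$$w(s)\ge1+\sum_{s'}p(s'|s,a,b)w(s')\qquad\text{for all }s\ne s_0,\ a,\ b. \tag{3}$$
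In words, $s_0$ is always reached in expected time at most $\tau$.

We use two standard tools.

**Lemma 2.1** (Ville [22]). *A nonnegative supermartingale that starts at $1$ ever reaches $c>0$ with probability at most $1/c$.*

**Lemma 2.2** (after [21]). *An algorithm makes $n$ pulls among $M\ge4$ arms, under one of the laws $P_0,\dots,P_M$. Given the past, suppose that an observation has the same law under $P_0$ and $P_i$ unless arm $i$ is pulled. In that case, suppose that the relative entropy of the first law with respect to the second is at most $\kappa$. If $n\kappa\le M/8$, then the numbers $n_i$ of pulls of arm $i$ satisfy $\frac1M\sum_iE_i[n_i]\le n/2$.*

*Proof.* The chain rule and Pinsker's inequality give $E_i[n_i]\le E_0[n_i]+n\sqrt{\kappa E_0[n_i]/2}$. By concavity, the average over $i$ is at most $n/M+n\sqrt{\kappa n/(2M)}\le n/2$. ∎

## 3. Proposed Algorithm

The algorithm works in rounds, and in each round it tries to earn a target reward $g$ per step. It keeps a value vector $V$ and a table $Q(s,a)$ of accumulated temporal differences. When an entry of $Q$ becomes too negative, an *alarm* is raised and $V$ is revised. To *reset* a state $s$ means to set $Q(s,\cdot)=0$.

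Given an accuracy $\varepsilon\in(0,1]$ and a confidence level $\eta\in(0,1)$, put
$$\xi=\frac{\varepsilon}{8D},\qquad \Lambda=\frac1\xi\ln\frac{SAT}{\xi\eta},\qquad R=3A\Lambda N.$$
The number $N$ depends on the revision rule and is given below. Note that $\Lambda\ge8D$. For $\mathrm{sp}(V)\le2D$, define
$$\varphi_V(s)=-\frac1\xi\ln\big(1-\xi(V(s)-\min V)\big)\in[0,3D].$$
This slight convex distortion of $V$ is what yields the optimal dependence on $D$.

> **Algorithm 1: Alarm-driven minimax learning (AML)**
>
> Set $u=1$ and $\Delta=1$. Repeat the following round until $T$ steps have been played.
>
> 1. Set $g=u-\Delta$, reset all states, and initialize the revision rule.
> 2. For at most $\lceil R/\Delta\rceil$ steps:
>    - Draw $a_t$ with probability proportional to $\exp(\xi Q(s_t,a))$. Observe $r_t$ and $s_{t+1}$.
>    - Add $\delta_t=r_t-g+\varphi_V(s_{t+1})-\varphi_V(s_t)$ to $Q(s_t,a_t)$.
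>    - If $Q(s_t,a_t)<-\Lambda$, raise an alarm at $s_t$ and apply the revision rule.
>    - If the *shortfall* $\sum(g-r_t)$ of this round exceeds $R$, the round *fails* and ends.
> 3. If the round failed, set $u\leftarrow g$ and $\Delta\leftarrow2\Delta$. Otherwise it *succeeds*, and $\Delta\leftarrow\Delta/2$.

There are three revision rules.

**Rule I (small steps).** Start with $V\equiv D$. At an alarm at $s$, set $V(s)\leftarrow\max\{V(s)-\varepsilon,0\}$ and reset $s$. Here $N=2DS/\varepsilon$.

**Rule II (balanced cuts).** Start with $V\equiv0$ and the candidate set $\Omega=[0,2D]^{\mathcal S}$. The *cell* and the *weight* of a state $s$ are
$$C_s(V)=\{z\in\Omega:\ z-V\text{ is maximal at }s\},\qquad m_s(V)=3S\,\frac{\mathrm{vol}\,C_s(V)}{\mathrm{vol}\,\Omega}.$$
Cells overlap only in null sets, so the weights sum to $3S$. A *lift to level* $y\in[1,2]$ replaces $V$ by a minimizer, over $\{W:W\le V\}$, of
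$$F(W)=\frac{3S}{\mathrm{vol}\,\Omega}\int_\Omega\max_s\,(z(s)-W(s))\,dz+y\sum_sW(s).$$
Let $L=\lceil\log_2S\rceil$ and $y_j=1+j/L$. At an alarm at $s$:

1. Delete $C_s(V)$ from $\Omega$.
2. Lift successively to the levels $y_0,y_1,\dots$. Let $U_j$ be the set of states of weight exactly $y_j$ after the lift to $y_j$.
3. Stop at the first $j\ge1$ with $|U_j|\le2|U_{j-1}|$, and reset the states in $U_j$.

Here $N=25L^2S^2\ln(3D/\varepsilon)$.

**Rule III (bisection, for $\tau$-recurrent games).** Each state $s\ne s_0$ keeps a partition of $[0,2D]$ into intervals, initially the trivial one. An *attempt* starts with all states reset, $V(s_0)=D$, and $V=2D$ elsewhere.

- At an alarm at $s\neq s_0$ with $V(s)>0$, lower $V(s)$ to the next endpoint of its partition and reset $s$.
- At any other alarm the attempt ends. Each state that moved bisects the last interval it crossed, provided that interval is longer than $\varepsilon$. A new attempt then starts.

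Here $N=6Sn_0^2$, where $n_0=S\lceil\tau\rceil\log_2(4D/\varepsilon)$.

**Remark 3.1.** The analysis uses three properties of the rules.

1. At every step, $\mathrm{sp}(V)\le2D$.
2. An alarm at $s$ resets $s$.
3. Between consecutive resets of $s$, the value $V(s)$ is constant and no coordinate of $V$ increases.

They are immediate for Rules I and III. For Rule II they are proved in Lemma 4.1.

## 4. Main Results and Regret Analysis

We first show that the shortfall of a round stays bounded whenever its target is attainable. The regret bound follows from this, and the lower bound is proved last.

**Lemma 4.1.** *Rule II is well defined and has the properties in Remark 3.1. At every step all weights are at least $1$. The first $k$ alarms of a round cause at most $8L^2k$ resets.*

*Proof.* Suppose that $\mathrm{vol}\,\Omega>0$ and consider one lift. We have $F(W)\ge-(3-y)S\min W$, so $F$ attains its minimum on $\{W\le V\}$. Since ties occur on a null set, $F$ is continuously differentiable, with $\partial F/\partial W(s)=y-m_s(W)$. At a minimizer, therefore, every weight is at least $y$, and every lowered state has weight exactly $y$. The cell of a state that is not lowered can only shrink. Hence:

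$(*)$ A weight $m\le y$ becomes $y$, and a weight $m>y$ ends in $[y,m]$.

Initially all weights equal $3$, by symmetry. Suppose that all weights are at least $1$ when an alarm occurs at $s$. Since $S\ge2$, the deletion leaves positive volume. It makes the weight of $s$ zero, so $(*)$ gives $s\in U_0\subseteq U_1\subseteq\cdots$. The procedure stops at some $j\le L$, because otherwise $|U_L|>2^L\ge S$. All weights are then at least $1$ again.

Every lowered state lies in $U_j$, and so does $s$. This gives properties 2 and 3. Every cell is nonempty, and $z\in C_s(V)$ implies $V(s)-V(s')\le z(s)-z(s')\le2D$. This gives property 1.

To count resets, let $f(m)=\max\{2-m,0\}^2$ and $\Phi=\sum_sf(m_s)$. Initially $\Phi=0$. A deletion sends one weight to zero and decreases no other, so it raises $\Phi$ by at most $4$.

A lift to $y$ preserves $\sum_sm_s$. In computing its effect on $\Phi$, we may thus replace $f$ by
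$$\tilde f(m)=f(m)-f(y)-f'(y)(m-y).$$
This function is convex, is minimal at $y$, and equals $(m-y)^2$ for $m\le2$. By $(*)$, no term $\tilde f(m_s)$ increases. In the last lift, each state of $U_{j-1}$ moves from weight $y_j-1/L$ to weight $y_j$. So $\Phi$ falls by at least $|U_{j-1}|/L^2\ge|U_j|/(2L^2)$. Since $\Phi\ge0$, the first $k$ alarms cause at most $2L^2\cdot4k$ resets. ∎

Call a round *feasible* if $0\le g\le g^*-2\varepsilon$, and write $e=h^*-V$. The next lemma extracts information about $h^*$ from an alarm, whatever the opponent does.

**Lemma 4.2.** *With probability at least $1-\eta$, every alarm in a feasible round occurs at a state $s$ that satisfies, before $V$ is revised,*
$$e(s)+\varepsilon<\max_bE_{s,b}[e(s')]. \tag{4}$$

*Proof.* Call $s$ *safe* at a given step if the round is feasible and (4) is false. For a safe state, (2) gives
$$E_{s,b}[r-g+V(s')]\ge V(s)+\varepsilon\qquad\text{for all }b. \tag{5}$$
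Let $\tilde V=V-\min V\in[0,2D]$. The temporal difference $\delta$ of a transition from $s$ to $s'$ satisfies
$$\exp(-\xi\delta)=\frac{\exp(-\xi(r-g))\,(1-\xi\tilde V(s'))}{1-\xi\tilde V(s)}.$$
Since $|r-g|\le1$, and $\exp(-z)\le1-z+z^2$ for $|z|\le1$, the numerator is at most
$$1-\xi\big(r-g+\tilde V(s')\big)+3D\xi^2.$$

Let $x(a)=(1-\xi)x^*(a|s)+\xi/A$. The quantity $r-g+\tilde V(s')$ ranges over an interval of length at most $4D$. By (5), its mean under $a\sim x$ is at least $\tilde V(s)+\varepsilon-4D\xi$. As $7D\xi\le\varepsilon$, we obtain
$$\sum_ax(a)\,E[\exp(-\xi\delta)\mid s,a,b]\le1\qquad\text{for all }b. \tag{6}$$

Fix $s$ and $t_0\le T$, and suppose that $s$ is reset just before step $t_0$. From then on, consider
$$\Psi=\sum_ax(a)\exp(-\xi Q(s,a)).$$
Freeze $\Psi$ just before $s$ is next reset, or as soon as $s$ is not safe. It starts at $1$ and changes only at visits to $s$. At such a visit, let $Z=\sum_a\exp(\xi Q(s,a))$. Given the past and $b_t=b$, the expected change of $\Psi$ is
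$$\sum_a\frac{\exp(\xi Q(s,a))}{Z}\,x(a)\exp(-\xi Q(s,a))\Big(E[\exp(-\xi\delta)\mid s,a,b]-1\Big).$$
The exponentials in $Q$ cancel, so this is nonpositive by (6). Thus $\Psi$ is a nonnegative supermartingale.

By property 3, $e(s)$ is constant between resets of $s$, and no coordinate of $e$ decreases. Hence a state that is safe at an alarm has been safe since its last reset. At such an alarm,
$$\Psi\ge\frac\xi A\exp(\xi\Lambda)=\frac{ST}\eta.$$
Lemma 2.1 and a union bound over $s$ and $t_0$ complete the proof. ∎

**Lemma 4.3.** *On the event of Lemma 4.2, the shortfall of a feasible round never exceeds $R$.*

*Proof.* We first show that the round has at most $N$ resets, including the $S$ initial ones. Inequality (4) is unchanged when a constant is added to $h^*$, so we may normalize $h^*$ separately for each rule.

*Rule I.* Take $h^*\in[0,D]^{\mathcal S}$, so that initially $e\le0$. While $e\le0$, an alarm at $s$ implies $e(s)<-\varepsilon$ by (4). So $V(s)$ falls by exactly $\varepsilon$, and $e\le0$ persists. There are at most $DS/\varepsilon$ alarms, hence at most $2DS/\varepsilon$ resets.

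*Rule II.* Take $h^*\in[0,D]^{\mathcal S}$. The cube $h^*+[0,\varepsilon]^{\mathcal S}$ initially lies in $\Omega$. If one of its points lies in $C_s(V)$, then $e(s)+\varepsilon\ge\max e$, and (4) is false. So no point of the cube is ever deleted.

By Lemma 4.1, each alarm deletes at least a fraction $1/(3S)$ of the volume. After $k$ alarms we therefore have $(2D)^S\exp(-k/(3S))\ge\varepsilon^S$, that is, $k\le3S^2\ln(2D/\varepsilon)$. The number of resets is at most $S+8L^2k\le N$.

*Rule III.* Take $h^*(s_0)=D$, so that $h^*\in[0,2D]^{\mathcal S}$ and $e(s_0)=0$. Consider $V$ and $e$ at the alarm that ends an attempt. This alarm occurs at a state where $e\ge0$, so $\max e>0$ by (4).

Let $s\ne s_0$ maximize $e(s)/w(s)$, and call the maximum $\mu>0$. Then $e\le\mu w$, both now and earlier in the attempt. Since $e(s)>0$, the state $s$ has moved. Let $[V(s),V(s)+\lambda]$ be the last interval it crossed. At the alarm that caused this move, (4) and (3) give
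$$e(s)-\lambda+\varepsilon<\mu(w(s)-1)=e(s)-\mu.$$
Thus $\lambda>\mu+\varepsilon$. Since $e(s)=\mu w(s)\le\mu\tau$, we conclude that
$$\lambda>\varepsilon,\qquad h^*(s)-\tau\lambda<V(s)<h^*(s). \tag{7}$$

Every interval has a length of the form $\lambda=2D\cdot2^{-i}$, and its endpoints are multiples of $\lambda$. At most $\log_2(4D/\varepsilon)$ of these lengths exceed $\varepsilon$. For each state and length, at most $\lceil\tau\rceil$ intervals satisfy (7). Each completed attempt bisects one such interval, which never reappears. So at most $n_0$ attempts are completed, and each partition has at most $n_0+1$ intervals. The number of resets is at most $(n_0+1)S(n_0+2)\le N$.

*The shortfall.* By property 2, all entries of $Q$ are at least $-\Lambda$ before each step. Also $\delta_t\ge-1-3D\ge-\Lambda$, so no entry ever falls below $-2\Lambda$. The temporal differences collected at one state between consecutive resets, or since its last reset, therefore sum to at least $-2A\Lambda$. Hence $\sum_t\delta_t\ge-2A\Lambda N$ over any initial part of the round.

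The round consists of at most $N$ stretches on which $V$ is constant. On each stretch, the terms $\varphi_V(s_{t+1})-\varphi_V(s_t)$ telescope to at most $3D$. Consequently,
$$\sum_t(g-r_t)\le2A\Lambda N+3DN\le R.\qquad∎$$

**Theorem 4.4.** *Let $\iota=\ln(SADT/\eta)$. There is an absolute constant $C$ such that, for every game in $\mathcal G(S,A,D)$ and every opponent, each of the following holds with probability at least $1-\eta$.*

*(i) Take $\varepsilon=\rho/T$. Use Rule I if $\rho=(D^2SA)^{1/3}T^{2/3}$, and Rule II otherwise. Then*
$$\mathrm{Reg}(T)\le C\iota^5\rho.$$

*(ii) If the game is $\tau$-recurrent, take $\varepsilon=\min\{1,\tau\sqrt{S^3DA/T}\}$ and use Rule III. Then*
$$\mathrm{Reg}(T)\le C\iota^4\,\tau\sqrt{S^3DAT}.$$

*Rules I and III need $O(SA)$ arithmetic operations per step.*

*Proof.* Work on the event of Lemma 4.2, and put $g^\circ=g^*-2\varepsilon$. A round with $g\le0$ cannot fail. By Lemma 4.3, every failed round therefore has $g>\max\{0,g^\circ\}$. It follows that $u\ge g^\circ$ at all times.

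A failure also requires $\Delta<u\le1$. Since $\Delta$ is a power of two, it never exceeds $1$. So failures never outnumber successes.

Define the *loss* of a round as $\sum(g^\circ-r_t)$ over its steps. For a round of length $n$, it equals the shortfall plus $n(g^\circ-g)$, where $g^\circ-g=\Delta-(u-g^\circ)\le\Delta$. We have three bounds.

- A failed round has loss at most $R+1\le2R$.
- A successful or unfinished round has loss at most $R+\lceil R/\Delta\rceil\Delta\le3R$.
- A successful round with $u-g^\circ\ge4\Delta$ has loss at most $R-3R=-2R$.

Charge each failure to a different success. The total loss is then at most $3R+5Rk$, where $k$ is the number of successes with $u-g^\circ<4\Delta$.

Between two successes with the same $\Delta$ there is a failure with step $\Delta/2$, which lowers $u$ by $\Delta/2$. So each value of $\Delta$ contributes at most $8$ to $k$. A success requires $\Delta\ge1/T$, so $k\le8\log_2(2T)$. Therefore
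$$\mathrm{Reg}(T)\le2\varepsilon T+43R\log_2(2T). \tag{8}$$

If $\varepsilon=1$, both claims follow from $\mathrm{Reg}(T)\le T$. Otherwise we use $\varepsilon\ge T^{-1/2}$, which gives $\Lambda=O(D\iota/\varepsilon)$. For Rules I, II and III respectively, $R$ is then
$$O\Big(\frac{D^2SA\,\iota}{\varepsilon^2}\Big),\qquad O\Big(\frac{DS^2A\,\iota^4}{\varepsilon}\Big),\qquad O\Big(\frac{\tau^2DS^3A\,\iota^3}{\varepsilon}\Big).$$
With the stated choices of $\varepsilon$, these are $O(\iota\varepsilon T)$, $O(\iota^4\varepsilon T)$ and $O(\iota^3\varepsilon T)$. Substitution in (8) proves (i) and (ii). The operation count is clear when the partitions are stored as linked lists. ∎

The next theorem shows that part (i) is optimal. The opponent presents a sequence of independent bandit problems, while one fixed policy of the learner solves all of them.

**Theorem 4.5.** *Let $S\ge16$, $A\ge2$, $D\ge3$ and $T\ge4\log_2S$. For every learner there are a game in $\mathcal G(S,A,D)$ with $|\mathcal B|\le S$, an initial state, and a fixed sequence of opponent actions such that*
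$$E[\mathrm{Reg}(T)]\ge\frac{\rho}{2400\log_2S}.$$
*This holds even if the sequence is given to the learner in advance.*

*Proof.* *Parameters.* Let $2^d$ be the largest power of two not exceeding $S/8$. Put
$$\ell=d+1,\qquad M=2^dA,\qquad P=\lfloor T/\ell\rfloor,\qquad q=\frac3D,\qquad \theta=\frac{\rho}{150T},$$
$$J=\min\Big\{\Big\lfloor\frac S{4\ell}\Big\rfloor,\Big\lfloor\frac D{3\theta}\Big\rfloor,\Big\lfloor\frac P4\Big\rfloor\Big\},\qquad n=\lfloor P/J\rfloor.$$
Then $J\ge1$, $n\ge4$, $Jn\ge P/2\ge T/(4\ell)$ and $M\ge\max\{4,SA/16\}$.

According to which term defines $J$, we have $n\le8T/S$, or $n\le6\theta T/D$, or $n\le8$. Using respectively the third, second or first term of $\rho$, each case gives
$$\theta^2n\le\frac{8SAD}{150^2}\le\frac{MD}{144}. \tag{9}$$

*The trees.* In a complete binary tree of depth $d$, an *arm* is a leaf position together with an action. There are $M$ arms. Draw arms $i_1,\dots,i_J$ independently and uniformly.

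Let $\mathcal T_1$ be such a tree. Obtain $\mathcal T_{j+1}$ from $\mathcal T_j$ by replacing the $\ell$ nodes on the path from the root to the leaf of $i_j$ by new nodes. The names of the new nodes depend only on $j$ and their depth. Whenever a node is replaced, so are its ancestors. A node therefore has the same children in every tree that contains it.

For a node $v$, let $k(v)=j$ if $v$ lies on the path of $i_j$ in $\mathcal T_j$. There is at most one such $j$, and if there is none we put $k(v)=J+1$. The root $o_j$ of $\mathcal T_j$ has $k(o_j)=j$, and all nodes of $\mathcal T_j$ have $k(v)\ge j$.

*The game.* The states are pairs $(v,m)$ of a node and a bit. There are at most $2(2^{d+1}+J\ell)\le S$ of them, and we pad with unreachable copies of one state. The opponent's actions are pairs $(j,\sigma)\in\{1,\dots,J\}\times\{0,1\}$.

At an internal node the reward is $0$ and the bit is unchanged. Odd actions lead to the left child and even actions to the right child.

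At a leaf $v$ the reward is $m$. Put $j'=\min\{j,k(v)\}$. Let $\chi=1$ if $j'=k(v)$ and the learner plays the action of $i_{j'}$, and let $\chi=0$ otherwise. The next node is $o_{\min\{j'+\sigma,J\}}$. The bit is kept with probability $1-q$. Otherwise it is redrawn with mean $\frac12+\theta(\chi+\sigma)$.

*The value.* Let $g^*=(\frac12+\theta)/\ell$ and $\psi(v,m)=m/q+g^*\,\mathrm{depth}(v)$. Direct substitution gives
$$E[r+\psi(s')]-g^*-\psi(s)=\begin{cases}0&\text{at an internal node},\\ \theta(\chi+\sigma-1)&\text{at a leaf}.\end{cases} \tag{10}$$
Taking $\sigma=0$ shows that $G\psi\le g^*+\psi$.

Next let $h_0(v,m)=\psi(v,m)-\theta(k(v)-1)$. Consider the policy that at $v$ follows the path and final action of $i_{k(v)}$, and acts arbitrarily if $k(v)=J+1$. At an internal node it does not increase $k$. At a leaf, for every action of the opponent, (10) gives
$$E[r+h_0(s')]-g^*-h_0(s)\ge\theta\big(\chi-1+k(v)-j'\big)\ge0,$$
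because either $j'<k(v)$ or $\chi=1$. Thus $Gh_0\ge g^*+h_0$.

The iterates $h_{i+1}=Gh_i-g^*$ now increase and stay below $\psi$. Their limit solves (1). Its span is at most $1/q+1+\theta J\le D$, so the game belongs to $\mathcal G(S,A,D)$.

*The regret.* Start at $(o_1,0)$. Each pass from a root through a leaf takes $\ell$ steps. Group the first $Jn$ passes into $J$ phases of $n$ passes. In phase $j$ the opponent plays $(j,0)$, except that it plays $(j,1)$ at the last step of the phase if $j<J$. After phase $J$ it plays $(J,0)$.

During phase $j$, play takes place in $\mathcal T_j$. There $j'=j$, and $\chi=1$ exactly when arm $i_j$ is pulled. The tree $\mathcal T_j$ and the law of all earlier observations depend only on $i_1,\dots,i_{j-1}$. Given these arms and observations, $i_j$ is still uniform.

Compare the phase with one in which $\chi\equiv0$. A pull of $i_j$ changes only the law of the next bit. By convexity of relative entropy and the $\chi^2$ bound for Bernoulli laws, it contributes at most $\kappa=6q\theta^2=18\theta^2/D$. By (9), $n\kappa\le M/8$. Lemma 2.2 shows that, in expectation, at least $n/2$ passes of each phase have $\chi=0$.

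Sum (10) over time, using $\psi(s_1)=0$ and $\psi\ge0$. Averaged over the arms,
$$E[\mathrm{Reg}(T)]\ge\theta\Big(\frac{Jn}2-J\Big)\ge\frac{\theta Jn}4\ge\frac{\theta T}{16\ell}\ge\frac{\rho}{2400\log_2S}.$$
Some choice of the arms attains at least this average. ∎

Theorem 4.4(i) with $\eta=1/T$, together with Theorem 4.5, gives the main result.

**Corollary 4.6.** *In the range of Theorem 4.5, there are absolute constants $c,C>0$ such that*
$$\frac{c\,\rho}{\ln S}\ \le\ \inf_{\text{learner}}\ \sup_{\substack{\text{game in }\mathcal G(S,A,D)\\ \text{initial state, opponent}}}E[\mathrm{Reg}(T)]\ \le\ C\rho\ln^5(SADT),$$
*whether or not the opponent's actions are observed.*

## 5. Comparison with Earlier Results

This section specializes the theorems to the settings of earlier algorithms. The comparison is theoretical, and $\tilde O$ hides logarithmic factors.

### 5.1 Discounted games

Consider a game with discount factor $\alpha$ and value vector $V_\alpha$, as in [2–5]. To play it repeatedly from $s_0$, restart at $s_0$ with probability $1-\alpha$ after each step. The expected total reward of one play is then its expected discounted return.

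By Shapley's equation, the resulting game satisfies (1) with $h^*=V_\alpha$ and $g^*=(1-\alpha)V_\alpha(s_0)$. It satisfies (3) with $w=1/(1-\alpha)$ outside $s_0$. So Theorem 4.4 applies with $D=\tau=1/(1-\alpha)$.

**Corollary 5.1.** *Against every opponent, AML has regret $\tilde O\big(S\sqrt{AT/(1-\alpha)}\big)$ with high probability. With Rule III it runs in polynomial time and has regret $\tilde O\big(\sqrt{S^3AT/(1-\alpha)^3}\big)$.*

The assumption of [5] that the behaviour policy is ergodic and tries all joint actions is not needed. The conclusion concerns the rewards earned. Convergence of a table to $Q^*$ is impossible here, since the opponent may never use some of its actions.

### 5.2 Episodic games

Consider $K$ episodes of horizon $H$, with $S$ states per stage, a fixed initial state $s_1$, and stage values $V^*_i$. The regret is $KV_1^*(s_1)$ minus the total reward.

**Corollary 5.2.** *(i) With high probability, AML has regret*
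$$\tilde O\big(\min\{H^{5/3}(SA)^{1/3}K^{2/3},\ H^2S\sqrt{AK}\}\big).$$

*(ii) Rule III, run with $\tau=1$, takes polynomial time and has regret $\tilde O(\sqrt{H^5S^3AK})$ with high probability.*

*(iii) If $S\ge16$, $H\ge\log_2S$ and $K\ge4$, then every learner has, for some game and opponent, expected regret at least*
$$\frac{\min\{K,\ (SA)^{1/3}K^{2/3},\ S\sqrt{AK}\}}{600\sqrt{\log_2S}}.$$

*Proof.* (i) Use the $SH$ states $(s,i)$, returning to $s_0=(s_1,1)$ after stage $H$. Equation (1) holds with
$$g^*=V_1^*(s_1)/H,\qquad h^*(s,i)=V_i^*(s)-(H-i+1)g^*.$$
Since $h^*$ takes values in $[-Hg^*,H-Hg^*]$, we may apply Theorem 4.4(i) with $D=H$ and $T=KH$.

(ii) Condition (3) was used only to obtain (7). At that point, choose instead a state $s$ of the latest stage at which $e$ has a positive entry. Its successors have $e\le0$ throughout the attempt. So (4) gives $e(s)-\lambda+\varepsilon<0$, which implies (7) with $\tau=1$. The rest of the proof is unchanged.

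(iii) Use the parameters and trees of Theorem 4.5 with $D=3$ and $T=K\ell$. The parameter estimates require only $P\ge4$, and here $P=K$ and $\theta J\le1$. An episode proceeds as follows.

- At the initial state the opponent chooses $j$, the reward is $j\theta$, and play moves to $o_j$.
- At a leaf the opponent chooses an index again, which defines $j'$ and $\chi$ as before. The reward is $(J-j')\theta$.
- The next state is a bit with mean $\frac12+\theta\chi$, and that bit is the last reward.

This takes $\ell+2\le\log_2S$ steps, and we pad with zero rewards.

From $o_j$, following $i_j$ earns
$$J\theta+\tfrac12+\theta(j-j'+\chi)\ge J\theta+\tfrac12+\theta$$
in expectation, including the first reward. The value is therefore at least $J\theta+\frac12+\theta$. Let the opponent play $j$ throughout phase $j$, and $J$ afterwards. An episode then earns $J\theta+\frac12+\theta\chi$ in expectation. Lemma 2.2 applies as before and gives expected regret at least $\theta Jn/2\ge\theta K/4$. Finally,
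$$150\,\theta\ge\ell^{-1/2}\min\{1,\ (SA/K)^{1/3},\ S\sqrt{A/K}\}.\qquad∎$$

| Result | Episodic regret, up to logarithms | Polynomial time |
|---|---|---|
| V-OL [13], leading term | $H^2(SA)^{1/3}K^{2/3}$ | yes |
| AML, Rule I | $H^{5/3}(SA)^{1/3}K^{2/3}$ | yes |
| AML, Rule II | $H^2S\sqrt{AK}$ | not known |
| AML, Rule III | $H^{5/2}S^{3/2}\sqrt{AK}$ | yes |
| Lower bound, $H\ge\log_2S$ | $\min\{K,(SA)^{1/3}K^{2/3},S\sqrt{AK}\}$ | |

*Table 1. Regret against an opponent whose actions are not observed.*

Up to powers of $H$ and logarithms, the bound of [13] is thus optimal for $SA\le K\le S^4A$ and can be improved for larger $K$.

## 6. Conclusion

We have determined the minimax regret of average-reward zero-sum Markov games against an arbitrary opponent, up to logarithmic factors, in all of $S$, $A$, $D$ and $T$. The optimal rate needs neither a model of the game nor observation of the opponent. In discounted and episodic games, square-root regret is attainable in polynomial time.

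Two questions remain. Rule II requires volumes in dimension $S$, and we do not know whether its rate can be attained in polynomial time. The exact dependence on the horizon in the episodic and discounted subclasses is also not settled here.
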